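\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\oP}{\overline{\Pi}}

\begin{document}

\title{Optimal Maintenance Policy for a Subordinator Deterioration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a permanently monitored system is damaged by compound Poisson shocks, the maximum expected profit from maintenance is the only non-negative bounded solution of a quasi-variational inequality. This paper extends that characterization to damage described by any subordinator, such as the gamma process. Benefits are continuous and non-decreasing. Costs are continuous and positive, and satisfy a Dini condition that is automatic for Lipschitz costs and for compound Poisson damage. The value function is shown to solve the inequality at every operating state, with an absolutely convergent jump integral. Without drift, it is the only non-negative bounded Borel solution if the L\'evy measure is a finite measure plus a measure with an almost decreasing density. This can fail for a smooth density, but no other continuous bounded solution exists, provided a boundary condition is added when there is drift. We also determine exactly the subordinators for which an optimal policy exists for all such benefits and costs.

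\medskip\noindent{\small{\bf Keywords}: impulse control, subordinator, gamma process, maintenance, quasi-variational inequality}
\end{abstract}

\section{Introduction}

A structure loses capacity both in rare extreme events and through wear, corrosion and fatigue. A compound Poisson process describes the first mechanism well. The second is usually modeled by a gamma process, which has infinitely many small jumps in every time interval \cite{vN}. Both are \emph{subordinators}, that is, non-decreasing processes with stationary independent increments.

Junca and Sanchez-Silva \cite{JS} posed maintenance under compound Poisson shocks as an \emph{impulse control} problem. Their main result (Theorems 4.1 and 4.2 there) is that the value function solves a quasi-variational inequality state by state, and that no other non-negative bounded function does. No continuity is asked of the competing function, so a candidate can be verified by substitution. They left open when an optimal policy exists.

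Later work kept this form of the result for finite jump rates; see Dufour and Piunovskiy \cite{DP} for Markov decision processes on Borel spaces. Junca \cite{Ju} added a state-dependent drift to the shocks and obtained a viscosity solution, unique once its values at both ends of the state space are given. For infinite jump rates, Seydel \cite{Se} proved existence and uniqueness of viscosity solutions. His assumptions make the value function continuous across the boundary, whereas in the maintenance problem it may jump at the failure level. Christensen \cite{Ch} characterized the value function for general Markov processes by superharmonic functions. The regularity theorems of \cite{DGW} and \cite{BEM} give strong solutions, but they require a non-degenerate diffusion term, which a subordinator does not have.

This paper treats every subordinator. The costs are positive and satisfy the Dini condition (D) below, which is no restriction in the setting of \cite{JS}. We prove that the inequality holds at every operating state, without test functions or exceptional sets (Theorem \ref{exist}). Uniqueness among all non-negative bounded Borel functions holds for a class of driftless processes that contains the gamma, inverse Gaussian and stable subordinators, each with arbitrary compound Poisson shocks added. For the remaining subordinators it holds among continuous functions, with a boundary condition if there is drift (Theorem \ref{unique}). Continuity cannot be dropped in general, even for a smooth L\'evy density (Theorem \ref{counter}). Theorem \ref{policy} gives a necessary and sufficient condition on the process for an optimal policy to exist for all benefits and costs. The state-dependent drift of \cite{Ju} is not covered.

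Section 2 describes the model and Section 3 collects the tools. The main theorems are in Section 4. Section 5 derives an error bound for a grid method, Section 6 solves an example and Section 7 concludes. The longer proofs are in the Appendix.

\section{Impulse Control Model}

Let the accumulated damage be a subordinator $X\not\equiv0$ with drift $b\ge0$ and L\'evy measure $\Pi$. Let $(\mathcal F_t)$ be its usual augmented filtration, and write
$$\lambda=\Pi((0,\infty))\in[0,\infty],\qquad \oP(x)=\Pi([x,\infty)).$$
The compound Poisson case is $b=0$, $\lambda<\infty$. Without maintenance the performance is $R_t=r-X_t$, and $\E_r$ indicates the initial level. The system operates in $(0,O]$ and fails at $\tau=\inf\{t:R_t\le0\}$, a time with finite mean. Functions given on $(0,O]$ are extended by zero to $(-\infty,0]$.

\begin{definition}
A \emph{maintenance policy} $\nu=\{(\tau_i,\zeta_i)\}_{i\ge1}$ consists of stopping times $\tau_1\le\tau_2\le\cdots\le\infty$ with $\tau_i\to\infty$ and $\mathcal F_{\tau_i}$-measurable sizes $\zeta_i$. On $\{\tau_i<\infty\}$, the level
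$$Z_i=r-X_{\tau_i}+\sum_{j<i}\zeta_j$$
at which the $i$-th intervention starts must satisfy $Z_i>0$ and $0\le\zeta_i\le O-Z_i$.
\end{definition}

Thus an intervention may respond at once to a shock, but failure is final. With $R^\nu_t=R_t+\sum_i\zeta_iI_{\{\tau_i\le t\}}$ and a discount rate $\delta>0$, the expected profit is
$$J(r,\nu)=\E_r\Big[\int_0^\infty e^{-\delta t}G(R^\nu_t)\,dt-\sum_{\tau_i<\infty}e^{-\delta\tau_i}C(Z_i,\zeta_i)\Big],$$
and the \emph{value function} is $V(r)=\sup_\nu J(r,\nu)$.

The benefit $G$ is non-negative, non-decreasing and continuous on $(0,O]$. The cost $C$ is continuous and positive on $\{r,\zeta\ge0,\ r+\zeta\le O\}$. We do not need $G$ to be concave or $C$ to be monotone. Put
$$M=G(O)/\delta,\qquad K=\min C>0,\qquad c(r,y)=C(r,y-r).$$
By uniform continuity there is a bounded, continuous, concave, non-decreasing function $\omega$ with $\omega(0)=0$ and
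$$|c(r,y)-c(r',y)|\le\omega(|r-r'|)\qquad(0\le r,r'\le y\le O).$$
\emph{Throughout the paper we assume} that $\omega$ can be chosen so that
\begin{equation}\tag{D}
\Lambda:=b\,\omega'(0+)+\int\omega(s)\,\Pi(ds)<\infty,
\end{equation}
where $0\cdot\infty=0$. This holds for every $C$ in the compound Poisson case, and for every $X$ if $C$ is Lipschitz. Since $\omega$ is subadditive, the compensation formula gives $\E\,\omega(X_T)\le\Lambda\,\E T$ for finite stopping times $T$.

\section{Preliminaries}

For bounded $f$, the \emph{intervention operator} is
$$\cM f(r)=\sup_{r\le y\le O}\{f(y)-c(r,y)\},\qquad 0<r\le O,$$
with $\cM f=0$ on $(-\infty,0]$. Keeping the target $y$ fixed shows that
\begin{equation}\label{Mlow}
\cM f(r-s)\ge\cM f(r)-\omega(s),\qquad 0\le s<r,
\end{equation}
and that $\cM f(0+)=\sup_{0<y\le O}\{f(y)-c(0,y)\}$.

The \emph{generator} is
$$\cA f(r)=-b\,D_-f(r)+\int\big(f(r-s)-f(r)\big)\Pi(ds),$$
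where $D_-f(r)=\liminf_{s\downarrow0}(f(r)-f(r-s))/s$ and the first term is absent if $b=0$. We say that $\cA f(r)$ \emph{exists} if
$$\cN f(r):=\int|f(r-s)-f(r)|\,\Pi(ds)<\infty$$
and, when $b>0$, $D_-f(r)$ is finite. In the compound Poisson case $\cA f$ exists for every bounded Borel $f$ and is the operator of \cite{JS}.

The first lemma, proved in the Appendix, is the dynamic programming principle. For $\epsilon>0$ let
$$Y_t=\int_0^te^{-\delta s}G(R_s)\,ds+e^{-\delta t}V(R_t),$$
$$T_\epsilon=\inf\{t\ge0:V(R_t)\le\cM V(R_t)+\epsilon\}\le\tau .$$

\begin{lemma}\label{dpp}
The functions $V$ and $\cM V$ are left-continuous, $\max\{0,\cM V\}\le V\le M$, and
\begin{equation}\label{oneside}
V(r-s)\le V(r)+\omega(s),\qquad s\ge0 .
\end{equation}
The process $Y$ is a right-continuous supermartingale and $Y_{t\wedge T_\epsilon}$ is a martingale. For every policy $\nu$,
\begin{equation}\label{loss}
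V(r)-J(r,\nu)\ge\E_r\big[e^{-\delta\tau_1}\big(V(Z_1)-V(Z_1+\zeta_1)+C(Z_1,\zeta_1)\big)I_{\{\tau_1<\infty\}}\big].
\end{equation}
\end{lemma}

For $q>0$ define the potential $\cU^q\varphi(r)=\E_r\int_0^\infty e^{-qt}\varphi(R_t)\,dt$. We write $\cU=\cU^\delta$ and $u_q=\cU^qI_{(0,\infty)}$. We use Kesten's theorem that a driftless subordinator jumps over each given level: if $b=0$, $\lambda=\infty$, $x>0$ and $\sigma=\inf\{t:X_t\ge x\}$, then $X_{\sigma-}<x<X_\sigma$ a.s. See \cite{Ke}, or \cite[Proposition III.2 and Theorem III.4]{Be}.

\begin{lemma}\label{pot}
Let $b=0$. Then
\begin{equation}\label{kesten}
\cU^q\big((q+\oP)I_{(0,\infty)}\big)=I_{(0,\infty)} .
\end{equation}
If $\varphi$ is left-continuous, of bounded variation and zero on some half-line $(-\infty,a]$, then $\cA\,\cU^q\varphi$ exists everywhere and $(q-\cA)\,\cU^q\varphi=\varphi$. If also $\lambda=\infty$, then $\cU^q\varphi$ is continuous.
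\end{lemma}

\begin{proof}
Let $x>0$ and let $\sigma$ be as above. We have $X_{\sigma-}<x$ a.s., trivially so if $\lambda<\infty$. Tonelli's theorem and the compensation formula give
\begin{align*}
\int\big(u_q(x)-u_q(x-s)\big)\Pi(ds)&=\E\int_0^\sigma e^{-qt}\,\oP(x-X_t)\,dt\\
&=\E e^{-q\sigma}=1-qu_q(x).
\end{align*}
This proves \eqref{kesten} and $(q-\cA)u_q=I_{(0,\infty)}$. Now write $\varphi=\int I_{(y,\infty)}\,\mu(dy)$ with $\mu$ a finite signed measure. Since $\cN u_q\le1$, Fubini's theorem gives the identity for $\varphi$. If $\lambda=\infty$, then $X$ is strictly increasing, so $u_q$ is continuous, and hence so is $\cU^q\varphi$.
\end{proof}

\begin{lemma}\label{comp}
Let $q>0$ and $a<a'$. Let $f_1,f_2$ be bounded Borel functions on $(-\infty,a']$ with $f=f_1-f_2\le0$ on $(-\infty,a]$. Suppose that wherever $f>0$, both $\cA f_1$ and $\cA f_2$ exist and $(q-\cA)f_1\le(q-\cA)f_2$. Then $f\le0$ in each of the following cases:
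\begin{enumerate}
\item[(a)] $b=0$ and $\lambda<\infty$;
\item[(b)] $f$ is continuous on $(a,a']$ and $\limsup_{r\downarrow a}f(r)\le0$;
\item[(c)] $b=0$ and $f$ is continuous on $(a,a']$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Where $f>0$ we have $(q+\lambda)f\le\lambda\sup f$, so $\sup f$ cannot be positive.

(b) A positive supremum would be attained at some $r\in(a,a']$. There $\cA f_1(r)\le\cA f_2(r)$, which gives $qf(r)\le0$.

(c) We may take $\lambda=\infty$ and $a=0$. Let
$$w_\epsilon=I_{(0,\infty)}-\cU^q\big((q+\oP)I_{(\epsilon,\infty)}\big).$$
By Lemma \ref{pot}, $w_\epsilon$ is continuous on $(0,\infty)$, equals $1$ on $(0,\epsilon]$, and satisfies $(q-\cA)w_\epsilon=(q+\oP)I_{(0,\epsilon]}\ge0$. By \eqref{kesten}, $w_\epsilon\downarrow0$ pointwise as $\epsilon\downarrow0$. Apply (b) to $f_1$ and $f_2+\|f\|_\infty w_\epsilon$, and let $\epsilon\downarrow0$.
\end{proof}

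To dispense with continuity when $\lambda=\infty$ we use the following condition:
\begin{equation}\tag{P}
\begin{gathered}
\Pi(ds)=\pi(s)\,ds+\Pi_0(ds),\ \text{ with $\Pi_0$ a finite measure, and}\\
0\le\pi(t)\le\kappa\,\pi(s)\ \text{ for some constant $\kappa$ and all }0<s\le t .
\end{gathered}
\end{equation}
It holds with $\pi=0$ in the compound Poisson case. It holds with $\kappa=1$ for the gamma, inverse Gaussian and stable subordinators, and it is preserved by adding compound Poisson shocks. The proof of the next lemma uses Baire category in the way familiar from uniqueness theorems for trigonometric series \cite[Chapter IX]{Zy}.

\begin{lemma}\label{auto}
Assume $b=0$, $\lambda=\infty$ and {\rm(P)}. Let $g$ be bounded and Borel, and suppose that $\cA g$ exists at every point of $(0,O]$ and is locally bounded there. Then $g$ is continuous on $(0,O]$.
\end{lemma}

\begin{proof}
Removing $\Pi_0$ changes $\cA g$ by a bounded function, so we take $\Pi_0=0$. The sets $E_n=\{r\in(0,O]:\cN g(r)\le n\}$ cover $(0,O]$.

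\emph{Step 1: $E_n$ is closed in $(0,O]$ and $g|_{E_n}$ is continuous.} Let $r_k\in E_n$ with $r_k\to r\in(0,O]$ and $g(r_k)\to v$. Translation is continuous in $L^1_{loc}$ and $\pi$ is bounded on $[\epsilon,1/\epsilon]$. Hence
$$\int_\epsilon^{1/\epsilon}|g(r-s)-v|\,\pi(s)\,ds\le n\qquad\text{for all }\epsilon\in(0,1).$$
Since $\cN g(r)<\infty$ and $\int\pi=\infty$, this forces $v=g(r)$, and then $r\in E_n$.

\emph{Step 2.} Let $a\in E_n$ and $a<a'\le O$. Suppose that on $(a,a')$ the function $g$ is continuous and $|\cA g|\le n$. Put $n'=(1+\kappa)n$. We claim that $g|_{[a,a']}$ is continuous and that
\begin{equation}\label{gap}
|g(r)-g(a)|\le(n'+2\delta\|g\|_\infty)\,u_\delta(r-a),\qquad a<r<a'.
\end{equation}
Let $f=(g-g(a))I_{(a,a')}$. For $r\in(a,a')$, condition (P) gives
$$|\cA f(r)-\cA g(r)|\le\int_0^\infty|g(a-t)-g(a)|\,\pi(t+r-a)\,dt\le\kappa n,$$
so $|\cA f(r)|\le n'$. Lemmas \ref{pot} and \ref{comp}(c), applied to $\pm f$ on $(a,a'']$ for each $a''<a'$, give \eqref{gap}. As $u_\delta(0+)=0$, the function $f$ is continuous on $(-\infty,a')$.

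To treat the right endpoint, fix $q,\epsilon>0$ and $a''\in(a,a')$. Choose a continuous $\varphi$ of bounded variation that is zero on $(-\infty,a]$ and within $\epsilon$ of $f$ on $(-\infty,a'']$. Compare $f$ with $\cU^q(q\varphi\pm(n'+q\epsilon)I_{(a,\infty)})$ by the same two lemmas. Letting $\epsilon\downarrow0$ and $a''\uparrow a'$ yields
$$|f-q\,\cU^qf|\le n'/q\qquad\text{on }(a,a').$$
An infinite absolutely continuous L\'evy measure makes the law of $X_t$ absolutely continuous for $t>0$ \cite[Theorem 27.7]{Sa}. So $\cU^qf$ is the convolution of a bounded function with an integrable one, and is uniformly continuous. Letting $q\to\infty$ shows that $g(a'-)$ exists. It equals $g(a')$ because $\cN g(a')<\infty$.

\emph{Step 3.} Let $F$ be the set of points of $(0,O]$ that have no relative neighbourhood on which $g$ is continuous. It is closed in $(0,O]$. Suppose it is not empty. By Baire's theorem there are $x\in F$, a neighbourhood $[x_1,x_2]$ of $x$ in $(0,O]$, and $n$ such that $F\cap[x_1,x_2]\subset E_n$. Enlarge $n$ so that $|\cA g|\le n$ on $[x_1,x_2]$ and the compact set $F'=(F\cap[x_1,x_2])\cup\{x_1,x_2\}$ lies in $E_n$.

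By Step 1, $g|_{F'}$ is continuous. By Step 2, $g$ is continuous on the closure of each component of $[x_1,x_2]\setminus F'$, and its oscillation there tends to zero with the length of the component. Therefore $g$ is continuous on $[x_1,x_2]$, contradicting $x\in F$.
\end{proof}

\section{Optimal maintenance policy}

As in \cite{JS}, we split $(0,O]$ into the \emph{intervention region} $A=\{V=\cM V\}$ and the \emph{no intervention region} $B=\{V>\cM V\}$. The supermartingale property of $Y$ suggests that $\delta V-\cA V\ge G$, with equality on $B$. This leads to the equation
\begin{equation}\label{qvi}
\min\{\delta g(r)-\cA g(r)-G(r),\ g(r)-\cM g(r)\}=0 .
\end{equation}
By a \emph{solution} we mean a non-negative bounded Borel function $g$ on $(0,O]$ such that $\cA g(r)$ exists and \eqref{qvi} holds at every $r\in(0,O]$.

When $\lambda=\infty$ it is not evident that $\cA V$ exists, since $V$ need not be Lipschitz. The proof of the next theorem, given in the Appendix, bounds the increments of $V$ by $\omega$ plus the increments of a potential, to which Lemma \ref{pot} applies.

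\begin{theorem}\label{exist}
For every subordinator $X\not\equiv0$, under {\rm(D)}, the value function is a solution of \eqref{qvi}. It is continuous on $(0,O]$, except possibly when $X$ is compound Poisson and $\Pi$ has an atom in $(0,O)$. If $b>0$, it is Lipschitz on $(0,O]$, has a left derivative at every point of $B$, and satisfies the boundary condition
\begin{equation}\label{bc}
g(0+)=\max\{0,\cM g(0+)\}.
\end{equation}
\end{theorem}

We now show that the equation determines $V$.

\begin{theorem}\label{unique}
Assume {\rm(D)} and let $g$ be a solution of \eqref{qvi}. Then $g=V$ in each of the following cases:
\begin{enumerate}
\item[(i)] $b=0$ and $\Pi$ satisfies {\rm(P)};
\item[(ii)] $b=0$ and $g$ is continuous on $(0,O]$;
\item[(iii)] $b>0$, and $g$ is continuous on $(0,O]$ and satisfies \eqref{bc}.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider first case (i) with $\lambda=\infty$. We have $\cA g\le\delta g-G$, with equality where $g>\cM g$. Where $g(r)=\cM g(r)$, inequality \eqref{Mlow} gives $g(r-s)\ge g(r)-\omega(s)$ for $s<r$, so
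$$\cA g(r)\ge-\Lambda-\|g\|_\infty\oP(r).$$
Thus $\cA g$ is locally bounded, and $g$ is continuous by Lemma \ref{auto}. In all three cases, therefore, either $X$ is compound Poisson or both $g$ and $V$ are continuous.

Let $(g_1,g_2)$ be $(g,V)$ or $(V,g)$. We perturb $g_2$ in the usual way (see \cite{Se,Ju}). For $\alpha\in(0,1)$ set $v=(1-\alpha)g_2+\alpha M$ on all of $(-\infty,O]$. Then
$$(\delta-\cA)v\ge G,\qquad v\ge\cM v+\alpha K\qquad\text{on }(0,O].$$
Suppose $\Delta=\sup(g_1-v)>0$, and let $\Delta'=(\Delta-\alpha K)^+<\Delta$. On $(0,O]$,
$$\max\{0,\cM g_1\}\le\max\{0,\cM v+\Delta\}\le v+\Delta'.$$
So wherever $g_1>v+\Delta'$ we have $g_1>\cM g_1$, and hence
$$(\delta-\cA)g_1=G\le(\delta-\cA)(v+\Delta').$$
In case (iii), condition \eqref{bc} also gives $\limsup_{r\downarrow0}(g_1-v)(r)\le\Delta'$. Lemma \ref{comp} now yields $g_1\le v+\Delta'$, a contradiction. Thus $g_1\le v$, and letting $\alpha\downarrow0$ gives $g_1\le g_2$.
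\end{proof}

\paragraph*{Remark} The characterization in \cite{JS} is the case $\pi=0$ of Theorems \ref{exist} and \ref{unique}(i). Without drift no condition on $g(0+)$ is needed, although $V(0+)$ can be positive (Section 6). With drift \eqref{bc} cannot be omitted: if $\Pi=0$ and $K>M+1$, then $V(r)+e^{-\delta r/b}$ is also a solution.

\medskip
Smoothness of the L\'evy density is no substitute for (P).

\begin{theorem}\label{counter}
There is a driftless subordinator with a L\'evy density in $C^\infty(0,\infty)$ such that, whenever {\rm(D)} holds and $K>M+1$, equation \eqref{qvi} has infinitely many solutions that exceed $V$ on an interval.
\end{theorem}

The proof is in the Appendix. The extra solutions come from a bounded discontinuous potential. This is related to the failure of Hunt's hypothesis (H) for some driftless subordinators, which is due to Sun \cite{Sun}. The point here is that the jump integral converges absolutely, and the equation holds, at every state.

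Finally, we answer the question of attainability raised in the remark after Theorem 4.1 of \cite{JS}.

\begin{theorem}\label{policy}
Suppose that $\lambda=\infty$, or that $b=0$ and $\Pi$ has no atom in $(0,O)$. Then, under {\rm(D)}, the following policy is optimal for every initial level: whenever the level $x$ is in $A$, raise it to the largest maximizer of $V(y)-c(x,y)$ over $[x,O]$.

For every other subordinator $X\not\equiv0$ there is a cost $C$, non-decreasing in both variables and satisfying {\rm(D)}, such that with $G(r)=r$ no optimal policy exists for small initial levels.
\end{theorem}

\begin{proof}
In the first case $V$ is continuous on $(0,O]$. Hence $\cM V$ is continuous, and the largest maximizer exists and is a Borel function of $x$. Let $T=\lim_kT_{1/k}\le\tau$. By quasi-left-continuity, $R_{T_{1/k}}\to R_T$ a.s. So $R_T\in A$ if $R_T>0$, and $T$ is the entrance time of $A\cup(-\infty,0]$.

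We claim that $V(R_{T_{1/k}})\to V(R_T)$. This is clear unless $R_T=0<R_{T_{1/k}}$ for all $k$. That event is impossible for compound Poisson paths, and also when $A$ contains an interval $(0,2\eta]$. Otherwise $V(0+)=0$, by Step 1 of the proof of Theorem \ref{exist}, and the claim again holds. Therefore $V(r)=\E_rY_T$. The construction at the end of the proof of Lemma \ref{dpp} now works with $\epsilon=0$, and it produces the stated policy.

For the converse we have $\lambda<\infty$ and $G(r)=r$. Doing nothing earns at most $r/\delta$. It therefore suffices to find $C$ such that $\cM V(0+)>0$, while an optimal policy started at a small level can never intervene.

Suppose $b>0$. Take $C(r,\zeta)=K+Lr$ with $K<\cU G(O)$ and $bL>(\delta+\lambda)M$. Then $\cM V(0+)>0$. At a point $r\in A$ we would have $V(r-s)\ge V(r)+Ls$ for $s<r$, and so
$$(\delta-\cA)V(r)\le(\delta+\lambda)M-bL<0,$$
contrary to Theorem \ref{exist}. Thus $A$ is empty, and by \eqref{loss} an optimal policy never intervenes.

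Suppose $b=0$ and $\Pi(\{z\})>0$ with $0<z<O$. Let $H(x)=\Pi((0,x))$ and $\Phi=\cU(G+MH)$. Choose a continuous non-decreasing $\ell$ with $\ell=0$ on $[0,z]$ and $\ell(y)>\Phi(y)-\Phi(z+)$ for $y>z$. Take $c(r,y)=K+\ell(y)$ with $K<\cU G(z)$. Then $\cM V(0+)>0$. We may take $\omega=0$, so $V$ is non-decreasing, and estimate \eqref{incr} in the Appendix gives $V(y)-\ell(y)<V(z+)$ for $y>z$. Hence $\cM V(r)=V(z+)-K$ for $r\le z$.

Moreover $V(z)<V(z+)$. This is immediate if $z\in A$. If $z\in B$, subtracting the equation at $z$ from the inequality at $y>z$ gives
$$(\delta+\lambda)\big(V(y)-V(z)\big)\ge\Pi(\{z\})\,V(0+)>0.$$
So the supremum defining $\cM V(r)$ is not attained for any $r\le z$. By \eqref{loss}, an optimal policy started at $r\le z$ never intervenes.
\end{proof}

\section{Numerical solution}

Since \eqref{qvi} holds at every state, it can be evaluated on a grid. Let $h=O/N$ and $p_i=\Pi([ih,(i+1)h))$. Starting from $V^h_0=0$, use the Jacobi iteration of \cite{KD,JS} in the form
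$$V^h_{n+1}(jh)=\max\Big\{\frac{G(jh)+\sum_{i=1}^{j-1}p_iV^h_n((j-i)h)}{\delta+\oP(h)},\ \cM^hV^h_n(jh)\Big\}$$
for $1\le j\le N$, where $\cM^h$ allows only targets on the grid. The iterates increase to a limit $V^h\le M$. This limit solves \eqref{qvi} on the grid, with $\cM^h$ in place of $\cM$ and with the generator
$$\cA^hf(r)=\int\big(f(r-h\lfloor s/h\rfloor)-f(r)\big)\Pi(ds).$$

\begin{proposition}
Let $b=0$ and $\lambda=\infty$, and let $\Pi$ have a density that is bounded on each $[\epsilon,\infty)$, $\epsilon>0$. Let $G$ and $C$ be Lipschitz, with $G(0+)=0$. Then there is a constant $L_0$ such that, for small $h$,
$$\max_j|V^h(jh)-V(jh)|\le L_0\int(s\wedge h)\,\Pi(ds).$$
For the gamma process this bound is of order $h\log(1/h)$.
\end{proposition}

\begin{proof}
The function $G+MH$ that defines $\Phi$ in \eqref{incr} is Lipschitz, and $\omega$ can be taken Lipschitz. So $V$ is Lipschitz on $(0,O]$, say with constant $L$. For a grid point $r$, we have $r-s>0$ if and only if $r-h\lfloor s/h\rfloor>0$. Hence on the grid
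$$|\cA V-\cA^hV|\le\delta e_h,\qquad e_h=\frac L\delta\int(s\wedge h)\,\Pi(ds),$$
and $0\le\cM V-\cM^hV\le L'h$ for some $L'>0$. Theorem \ref{exist} and induction give $V^h_n\le V+e_h$.

For the other bound let $\alpha=2L'h/K<1$ and $v=(1-\alpha)V^h+\alpha M+e_h$. Suppose $V-v$ has a positive maximum $\Delta$ over the grid, attained at $r$. If $r\in A$, then $\Delta\le\Delta+L'h-\alpha K<\Delta$. If $r\in B$, then $\delta\Delta\le(\delta-\cA^h)(V-v)(r)\le0$. Both are impossible, so $V\le V^h+\alpha M+e_h$. Finally, $h\le\int(s\wedge h)\,\Pi(ds)$ for small $h$.
\end{proof}

\section{Illustrative example}

Consider gamma wear together with shocks that arrive at rate $\lambda_0$ and have an arbitrary size distribution $F_0$:
$$b=0,\qquad\Pi(ds)=a_1s^{-1}e^{-a_2s}\,ds+\lambda_0F_0(ds),\qquad a_1,a_2>0 .$$
Let every intervention cost the same amount $K<\cU G(O)$. For $v>0$ put $\varphi_v=(G-v(\delta+\oP))^+$ on $(0,O]$. This function is non-decreasing and left-continuous. The quantity $\cU\varphi_v(O)$ is continuous in $v$, tends to $\cU G(O)$ as $v\downarrow0$, and vanishes for $v\ge M$. Choose $v$ so that it equals $K$, and let
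$$g=vI_{(0,O]}+\cU\varphi_v .$$
Then $\cM g=v$ on $(0,O]$. By Lemma \ref{pot}, $(\delta-\cA)g=\max\{G,v(\delta+\oP)\}$. The first term of \eqref{qvi} vanishes where $\varphi_v>0$, and the second vanishes where $\varphi_v=0$. Theorem \ref{unique}(i) gives $V=g$.

By Theorem \ref{policy}, it is optimal to restore the system to $O$ as soon as $G(r)\le v(\delta+\oP(r))$. Control limits of this kind are classical in replacement theory \cite{Ta}; here optimality follows by substitution. Note that $V(0+)=v>0$ and that $\cA V$ is unbounded near the failure level.

\section{Summary and conclusions}

Under the Dini condition (D), the value function of the maintenance problem solves the quasi-variational inequality at every operating state, for every subordinator. Without drift and under (P), no other non-negative bounded Borel function does. In general a candidate must be continuous, and with drift it must also satisfy a boundary condition. An optimal policy exists for all benefits and costs exactly when the jump rate is infinite, or there is no drift and the shock sizes have no atom in $(0,O)$. Theorem \ref{counter} shows that (P) cannot simply be removed. We have not determined all L\'evy measures for which uniqueness holds among Borel functions.

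\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{dpp}]
We use iterated optimal stopping, a standard construction \cite{OS}. For a bounded left-continuous $\psi$, let
$$\cS\psi(r)=\sup_{T\le\infty}\E_r\Big[\int_0^Te^{-\delta t}G(R_t)\,dt+e^{-\delta T}\psi(R_T)\Big],$$
the supremum being over stopping times. Since $R$ is non-increasing and right-continuous, $\psi(R_t)$ is right-continuous. The general theory of optimal stopping \cite[Chapter 3]{Sh} therefore applies to $R$ killed at rate $\delta$, with gain $\psi-\cU G$. It states that
$$\int_0^te^{-\delta s}G(R_s)\,ds+e^{-\delta t}\cS\psi(R_t)$$
is a right-continuous supermartingale and that, for each $\epsilon>0$, it is a martingale up to the first time at which $\cS\psi(R_t)\le\psi(R_t)+\epsilon$.

Let $\mathcal K$ be the class of left-continuous $f:(0,O]\to[0,M]$ satisfying \eqref{oneside}. For $f\in\mathcal K$, separating the targets $y\ge r$ from those in $[r-s,r)$ gives
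\begin{equation}\label{Mup}
\cM f(r-s)\le\max\{f(r),\cM f(r)\}+\omega(s).
\end{equation}
As $s\downarrow0$, the contribution of the latter targets tends to $f(r)-c(r,r)\le\cM f(r)$. Together with \eqref{Mlow}, this shows that $\cM f$ is left-continuous.

Set $W_0=\cU G\in\mathcal K$ and $W_{n+1}=\cS\cM W_n$. This sequence is non-decreasing. Suppose $W_n\in\mathcal K$. By \eqref{Mup}, $\cM W_n(x-s)\le W_{n+1}(x)+\omega(s)$ for all $x$. The supermartingale property and the monotonicity of $G$ then give \eqref{oneside} for $W_{n+1}$. A supremum of left-continuous functions that satisfies \eqref{oneside} is left-continuous. Hence $W_{n+1}\in\mathcal K$, and likewise $W=\sup_nW_n\in\mathcal K$. By monotone convergence $W=\cS\cM W\ge\cM W$. It remains to prove $W=V$ and \eqref{loss}.

Let $\nu$ be a policy, and put
$$d_i=W(Z_i)-W(Z_i+\zeta_i)+C(Z_i,\zeta_i)\ge0.$$
Terms with $\tau_i=\infty$ are read as zero. Apply the strong Markov property and optional sampling between consecutive interventions, and add:
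\begin{multline}\label{sum}
W(r)\ge\E_r\Big[\int_0^{\tau_n}e^{-\delta t}G(R^\nu_t)\,dt+\sum_{i\le n}e^{-\delta\tau_i}\big(d_i-C(Z_i,\zeta_i)\big)\\
+e^{-\delta\tau_n}W(Z_n+\zeta_n)\Big].
\end{multline}
Letting $n\to\infty$ gives $W(r)\ge J(r,\nu)+\E_r[e^{-\delta\tau_1}d_1]$.

Conversely, let $\epsilon>0$. After intervention $i-1$, wait until $W\le\cM W+\epsilon2^{-i}$. If the system has failed, set $\tau_i=\infty$. Otherwise intervene, with a target that is $\epsilon2^{-i}$-optimal in $\cM W$. The target can be chosen measurably, because by left-continuity only the current level and rational targets need be considered. For this sequence \eqref{sum} is an equality and $\sum_id_i\le2\epsilon$. Thus $K\sum_i\E_re^{-\delta\tau_i}\le M+2\epsilon$, so $\tau_n\to\infty$ a.s. and $J(r,\nu)\ge W(r)-2\epsilon$. Hence $W=V$, and \eqref{loss} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
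Let $m=\max\{0,\cM V(0+)\}\le M$. By \eqref{Mlow}, $\cM V(x)\le m+\omega(x)$ for $x>0$.

\emph{Step 1: behaviour near failure.} The identity $V(r)=\E_rY_{T_\epsilon}$ gives
$$\max\{0,\cM V(r)\}\le V(r)\le G(O)\,\E_r\tau+m+\omega(r).$$
If $b>0$ or $\lambda=\infty$, then $\E_r\tau\to0$ as $r\downarrow0$. So $V(0+)=m$ in these cases, which proves \eqref{bc}.

Let $r\in B$ and $T=T_\epsilon$ with $\epsilon<V(r)-\cM V(r)$, so that $0<T\le\tau$. By \eqref{oneside}, $V(R_T)\le V(r)I_{\{T<\tau\}}+\omega(X_T)$. A jump of size at least $r$ is fatal, so $P(T=\tau)\ge\oP(r)\,\E T$. Substituting in $V(r)=\E_rY_T$ and dividing by $\E T$, we get
$$V(r)\,\oP(r)\le G(O)+\Lambda,\qquad r\in B.$$
Consequently, if $m>0$ and $\lambda=\infty$, there is $\eta>0$ with $(0,2\eta]\subset A$. In all other cases put $\eta=O$.

\emph{Step 2: increments.} We construct a non-decreasing $\Phi$ such that
\begin{equation}\label{incr}
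-\omega(s)\le V(r)-V(r-s)\le\omega(s)+\Phi(r)-\Phi(r-s)
\end{equation}
whenever $0<s<r$ and $s\le\eta$. The lower bound is \eqref{oneside}. For $r\in A$ the upper bound follows from \eqref{Mlow}. So let $r\in B$.

Suppose first that $b>0$ and $\lambda<\infty$, and take $T=T_\epsilon\wedge(s/b)$. With probability at least $1-\lambda s/b$ there is no jump before time $s/b$. In that event $V(R_T)\le V(r-s)+\omega(s)+\epsilon$, by \eqref{Mlow}. Hence \eqref{incr} holds with $\Phi(x)=(G(O)+\lambda M)x/b$.

In the remaining cases let $\Phi=\cU(G+MH)$, where
$$H(x)=\begin{cases}\Pi([\eta,x))&\text{if }\lambda=\infty,\\ \Pi((0,x))&\text{if }\lambda<\infty,\ b=0.\end{cases}$$
The function $H$ is bounded, non-decreasing and left-continuous. Let $T=T_\epsilon>0$ be computed from the initial level $r$. Use the martingale property from $r$ and the supermartingale property from $r-s$, both at this same time $T$:
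$$V(r)-V(r-s)\le\cU G(r)-\cU G(r-s)+\E_r\big[e^{-\delta T}\big(V(R_T)-V(R_T-s)\big)\big].$$
Since $V(R_T)\le\cM V(R_T)+\epsilon$, inequality \eqref{Mlow} gives
$$V(R_T)-V(R_T-s)\le\epsilon+\omega(s)+mI_{\{0<R_T\le s\}}.$$
If $m=0$ we are done. If $m>0$, the event $\{0<R_T\le s\}$ requires a jump at time $T$. When $\lambda=\infty$ this jump has size at least $\eta$, because $R_{T-}\ge2\eta$. By the compensation formula,
$$\E_r\big[e^{-\delta T}I_{\{0<R_T\le s\}}\big]\le\E_r\int_0^\infty e^{-\delta t}\big(H(R_t)-H(R_t-s)\big)dt.$$
Letting $\epsilon\downarrow0$ proves \eqref{incr}.

If $b>0$, then $X$ spends time at most $s/b$ in any interval of length $s$. So $\Phi$ is Lipschitz, and $V$ is Lipschitz on $(0,O]$. If $b=0$ and $\lambda=\infty$, then $\Phi$ is continuous by Lemma \ref{pot}. If $X$ is compound Poisson and $\Pi$ has no atom in $(0,O)$, then $G+MH$ is continuous on $(0,O]$ and $X_t$ has no atom in $(0,O)$, so $\Phi$ is continuous on $(0,O]$. This proves the continuity statements.

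\emph{Step 3: small jumps are negligible.} Fix $r\in(0,O]$. For $\rho>0$, let $\theta$ be the time of the first jump of size at least $\rho$, and let $X^\rho_t$ be the sum of the smaller jumps up to time $t$. Then $\theta$ is exponential with rate $\oP(\rho)$ and independent of $X^\rho$. Conditioning on $\theta$ shows that, for bounded left-continuous $f$ and $\varphi$, as $t\downarrow0$,
\begin{multline}\label{expand}
\E_r\Big[\int_0^{t\wedge\theta}e^{-\delta s}\varphi(R_s)\,ds+e^{-\delta(t\wedge\theta)}f(R_{t\wedge\theta})\Big]=\E f(r-bt-X^\rho_t)\\
+t\Big(\varphi(r)-\delta f(r)+\int_{[\rho,\infty)}\big(f(r-s)-f(r)\big)\Pi(ds)\Big)+o(t).
\end{multline}
We claim that $\cN V(r)<\infty$ and that
\begin{equation}\label{small}
\lim_{\rho\downarrow0}\ \limsup_{t\downarrow0}\ \frac1t\,\E\big|V(r-bt-X^\rho_t)-V(r-bt)\big|=0 .
\end{equation}

If $b>0$, there is $L$ with $|V(x-s)-V(x)|\le Ls$ for $x\in[r/2,r]$ and all $s\ge0$. Both claims follow, since $\E X^\rho_t=t\int_{(0,\rho)}s\,\Pi(ds)$.

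If $b=0$, then \eqref{incr} and the boundedness of $V$ give an $L$ with
$$|V(r-s)-V(r)|\le Ls+\omega(s)+\Phi(r)-\Phi(r-s),\qquad s\ge0.$$
So $\cN V(r)<\infty$ by (D) and Lemma \ref{pot}. The first two terms contribute at most $\int_{(0,\rho)}(Ls+\omega(s))\,\Pi(ds)$ to \eqref{small}. For the last, take $f=\Phi$ and $\varphi=G+MH$ in \eqref{expand}. The left side is then $\Phi(r)$, and $\varphi(r)-\delta\Phi(r)=-\cA\Phi(r)$ by Lemma \ref{pot}. Therefore
$$\lim_{t\downarrow0}\frac1t\,\E\big[\Phi(r)-\Phi(r-X^\rho_t)\big]=\int_{(0,\rho)}\big(\Phi(r)-\Phi(r-s)\big)\Pi(ds).$$
The right side tends to $0$ with $\rho$, which proves \eqref{small}.

\emph{Step 4: the equation.} Let
$$\Gamma=G(r)-\delta V(r)+\int\big(V(r-s)-V(r)\big)\Pi(ds).$$
By \eqref{small} and \eqref{expand} with $f=V$ and $\varphi=G$,
\begin{equation}\label{final}
\frac{V(r)-V(r-bt)}t-\Gamma=\frac{V(r)-\E_rY_{t\wedge\theta}}t+e(\rho,t),
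\end{equation}
where $\lim_{\rho\downarrow0}\limsup_{t\downarrow0}|e(\rho,t)|=0$. The left side does not depend on $\rho$, and the first term on the right is non-negative. Hence $(\delta-\cA)V(r)\ge G(r)$.

Now let $r\in B$. By left-continuity there are $\epsilon,\gamma>0$ such that $V>\cM V+\epsilon$ on $[r-2\gamma,r]$. If $bt\le\gamma$, then $T_\epsilon\ge t\wedge\theta$ unless $X^\rho_t>\gamma$. Since $0\le Y\le M$,
$$0\le V(r)-\E_rY_{t\wedge\theta}\le M\,P(X^\rho_t>\gamma)\le\frac{Mt}\gamma\int_{(0,\rho)}s\,\Pi(ds).$$
So the left side of \eqref{final} tends to $0$ as $t\downarrow0$. Thus $(\delta-\cA)V(r)=G(r)$, and the left derivative exists if $b>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{counter}]
It suffices to find a bounded lower semicontinuous $f\ge0$ that vanishes on $(-\infty,0]$, is not identically zero on $(0,O]$, and satisfies $\cA f=\delta f$ everywhere. Indeed, if $0\le\alpha\le1/\|f\|_\infty$, then $\cM(V+\alpha f)<0$ on $(0,O]$. So $B=(0,O]$, and $V+\alpha f$ is a solution. Below, $c_1,c_2,c_3$ are constants independent of the indices $i,j,n$.

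\emph{Step 1: the process.} Fix a large $j_0$. For $j\ge j_0$ let
$$s_j=2^{-5j^2},\qquad D_j=8^{-j}s_j,\qquad\sigma_j=32^{-j}s_j,$$
$$\beta_{j_0}=1,\qquad\beta_{j+1}=(1-2^{-j})8^{-j}\beta_j .$$
Then $\sum_{i>j}8^is_i\le\sigma_j$. Let $\xi$ have a $C^\infty$ density supported in $[5,6]$. Jumps of \emph{type} $j$ have the law of $s_j+\sigma_j\xi$ and occur at rate
$$\lambda_j=\frac{\beta_j-\beta_{j+1}}{s_j+\sigma_j\E\xi}.$$
Let $X$ be the sum of the jumps of all types, taken independent. Its L\'evy measure is infinite and has a smooth density. The types $\ge j$ together have mean speed $\beta_j$.

Let $\Xi_j$ be the damage caused by the types $>j$ before the first jump of type $j$. Those jumps are at most $\sigma_j=4^{-j}D_j$. Also
$$(1+4^{-j})\frac{\beta_{j+1}}{\lambda_jD_j}\le1-2^{-j-1}$$
if $j_0$ is large. Using $e^y-1\le y(1+y)$ for $0\le y\le1$ in the exponential formula, we get
$$\E e^{z\Xi_j/D_j}\le\big(1-z(1-2^{-j-1})\big)^{-1},\qquad0\le z\le\tfrac12 .$$
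Let $\Sigma_j$ be a sum of $8^j$ independent copies of $\Xi_j$. Chernoff's bound with $z=1/2$ and with $z=2^{-j-3}$ gives, respectively,
\begin{equation}\label{chern}
P(\Xi_j\ge x)\le2e^{-x/(2D_j)},\qquad P\big(\Sigma_j\ge(1-2^{-j-2})s_j\big)\le e^{-2^{j-6}}.
\end{equation}

\emph{Step 2: sets that are rarely visited.} Let $U(dx)=\int_0^\infty e^{-\delta t}P(X_t\in dx)\,dt$ and
$$S_j(a)=\bigcup_{1\le k<8^j}[ks_j-a\sigma_j,\ ks_j+a\sigma_j].$$
Suppose $|X_t-ks_j|\le4\sigma_j$ with $1\le k<8^j$. By time $t$ there has been no jump of type $<j$, and fewer than $k$ jumps of type $j$. So before the $8^j$-th jump of type $j$, the types $>j$ have contributed at least
$$s_j-(4+6\cdot8^j)\sigma_j\ge(1-2^{-j-2})s_j.$$
By \eqref{chern}, $U(S_j(4))\le\delta^{-1}e^{-2^{j-6}}$.

\emph{Step 3: the density of $U$.} Write $U=\sum_iU_i$, where $U_i$ corresponds to the event that $i$ is the smallest type seen by time $t$. The size of the first jump of type $i$ is independent of the jump times and of the other sizes. Hence $U_i$ is the convolution of a finite measure with the law of $s_i+\sigma_i\xi$. It has a smooth density $p_i$, supported in $[s_i,\infty)$, with
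$$p_i(x)+|p_i'(x)|\le c_1\sigma_i^{-2}\,U_i([x-\sigma_i,x+\sigma_i]).$$
For $i>j_0$, \eqref{chern} gives $U_i([x,\infty))\le2\delta^{-1}e^{-x/(2D_{i-1})}$. So $p=\sum_ip_i$ is $C^1$ on $(0,\infty)$, and $p$ and $p'$ are bounded on each $[\epsilon,\infty)$. Moreover $p$ is integrable, lower semicontinuous, and zero on $(-\infty,0]$.

It follows that $\cN p$ is bounded on each $[\epsilon,\infty)$ and that $\cA p$ is continuous on $(0,\infty)$. Lemma \ref{pot}, applied to smooth approximations of the unit mass at $0$, gives $\cA p=\delta p$ on $(0,\infty)$. On $(-\infty,0]$ both sides vanish.

Now let $x\in S_j(3)$ and consider $\sum_i(p_i(x)+|p_i'(x)|)$. The terms $i<j$ vanish. By Step 2, the term $i=j$ is at most $c_1\delta^{-1}\sigma_j^{-2}e^{-2^{j-6}}$. For $i>j$ we have $x-\sigma_i\ge s_{i-1}/2$, so the $i$-th term is at most $2c_1\delta^{-1}\sigma_i^{-2}e^{-8^{i-1}/4}$. Thus $p+|p'|\le c_2\sigma_j$ on $S_j(3)$.

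For $x\in S:=\bigcup_jS_j(2)$ this implies $p(x)\le c_2$ and $p(x)-p(x-s)\le c_2s$ for all $s>0$. Since $\int s\,\Pi(ds)=1$,
$$\cN p(x)=\delta p(x)+2\int\big(p(x)-p(x-s)\big)^+\Pi(ds)\le c_3,\qquad x\in S.$$

\emph{Step 4: the function $f$.} Let $k_j$ be independent and uniform on $\{0,\dots,8^j-1\}$. Let $\mu$ be the law of $O/2+\sum_{j\ge j_0}k_js_j$. Its support $F$ lies in $[O/2,3O/4]$ if $j_0$ is large. Define
$$f(r)=\int p(r-y)\,\mu(dy).$$
Every positive difference of two points of $F$ lies in $S$, and a point outside $F$ is at a positive distance from $F$. So for every $r$, both $p(r-y)$ and $\cN p(r-y)$ are bounded over $y\in F$. By Fubini's theorem, $\cA f(r)$ exists and equals $\delta f(r)$. The function $f$ is lower semicontinuous and vanishes on $(-\infty,O/2]$, and $\int_0^Of\ge U([0,O/4])>0$.

It remains to bound $f$. Let $\mu_n$ be the law of $O/2+\sum_{j\le n}k_js_j$ plus an independent uniform variable on $[0,\sigma_n]$. Its support $F_n$ consists of intervals of length $\sigma_n$, each of mass $\prod_{j_0\le j\le n}8^{-j}\le2\beta_{n+1}$. Wald's identity for the types $>n$, whose jumps are at most $\sigma_n$, gives $U([0,\sigma_n])\le2\sigma_n/\beta_{n+1}$.

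Let $r\in F_n$. The interval containing $r$ therefore contributes at most $4$ to $p*\mu_n(r)$. The other intervals contribute at most $c_2$, because the corresponding positive differences lie in $S$. Now $p*\mu_n$ is the potential of a function that vanishes off $F_n$. The strong Markov property at the entrance time of $F_n$ gives $p*\mu_n\le4+c_2$ everywhere. Finally, $\mu_n\to\mu$ weakly and $p$ is non-negative and lower semicontinuous, so $f\le4+c_2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEM} E. Bayraktar, T. Emmerling, and J.-L. Menaldi. On the impulse control of jump diffusions. arXiv:1201.4821, 2012.

\bibitem{Be} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{Ch} S. Christensen. On the solution of general impulse control problems using superharmonic functions. arXiv:1304.3578, 2013.

\bibitem{DGW} M. H. A. Davis, X. Guo, and G. Wu. Impulse control of multidimensional jump diffusions. arXiv:0912.3297, 2009.

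\bibitem{DP} F. Dufour and A. Piunovskiy. Impulsive control for continuous-time Markov decision processes. arXiv:1402.6106, 2014.

\bibitem{Ju} M. Junca. An $(\underline{s},\overline{s},S)$ optimal maintenance policy for systems subject to shocks and progressive deterioration. arXiv:1409.5376, 2014.

\bibitem{JS} M. Junca and M. Sanchez-Silva. Optimal maintenance policy for a compound Poisson shock model. arXiv:1208.1327, 2012.

\bibitem{Ke} H. Kesten. Hitting probabilities of single points for processes with stationary independent increments. \emph{Memoirs of the American Mathematical Society}, 93, 1969.

\bibitem{KD} H. Kushner and P. Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, 1992.

\bibitem{OS} B. {\O}ksendal and A. Sulem. \emph{Applied Stochastic Control of Jump Diffusions}. Springer, 2005.

\bibitem{Sa} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

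\bibitem{Se} R. C. Seydel. General existence and uniqueness of viscosity solutions for impulse control of jump-diffusions. arXiv:1101.0172, 2011.

\bibitem{Sh} A. N. Shiryaev. \emph{Optimal Stopping Rules}. Springer, 1978.

\bibitem{Sun} W. Sun. Counterexamples to the pure-jump formulation of Getoor's conjecture. arXiv:2612.00628, 2026.

\bibitem{Ta} H. M. Taylor. Optimal replacement under additive damage and other failure models. \emph{Naval Research Logistics Quarterly}, 22:1--18, 1975.

\bibitem{vN} J. M. van Noortwijk. A survey of the application of gamma processes in maintenance. \emph{Reliability Engineering and System Safety}, 94:2--21, 2009.

\bibitem{Zy} A. Zygmund. \emph{Trigonometric Series}, second edition. Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
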